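\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\local}{\textsc{local}}

\title{Lower Bounds for Distributed Primal-Dual Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an almost logarithmic lower bound for the primal-dual approach to distributed vertex cover in hypergraphs of rank $f$. Call a cover \emph{certified} if some feasible edge packing loads each of its vertices to at least a $1-\beta$ fraction of its weight. The $(f+\eps)$-approximation algorithm of Ben-Basat, Even, Kawarabayashi and Schwartzman finds such a cover, with $\beta=\eps/(f+\eps)$, in $O(\log\Delta+f\log(f/\eps))$ rounds, where $\Delta$ is the maximum degree. We show that for every $\eps\in(0,1]$ this task requires $\Omega(\min\{f,\log n/\log\log n\})$ rounds in the \local{} model, where $n$ counts vertices and hyperedges. The bound holds for unit weights and randomized algorithms, even if the packing is never computed. The previous bound for this task was $\Omega(\sqrt{\log n/\log\log n})$. For $f=\Theta(\log n/\log\log n)$ and constant $\eps$, their algorithm is therefore optimal up to a $\log\log n$ factor among algorithms with certified output.

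The same lower bound follows for maximal matching in hypergraphs of rank $f$. In particular, the recent $\Omega(\log n/\log\log n)$ bound of Khoury and Schild for maximal independent set already holds on line graphs of hypergraphs of rank $O(\log n/\log\log n)$.

We also consider deterministic algorithms that output the packing and whose running time is independent of $n$. These need $\Omega(\min\{f,\sqrt{f\log(f/\eps)}\})$ rounds on weighted hypergraphs with $\Delta\le\sqrt f$. Our lower bounds do not apply to $(f+\eps)$-approximate covers that have no certificate.
\end{abstract}

\section{Introduction}
A \emph{cover} of a hypergraph $G=(V,E)$ is a set of vertices that meets every hyperedge. The standard way to approximate a minimum weight cover is to assign values to the hyperedges, without overloading any vertex, until every hyperedge contains an almost fully loaded vertex. If each hyperedge has at most $f$ vertices, and ``almost'' means up to a fraction $\beta=\eps/(f+\eps)$, then the almost fully loaded vertices form an $(f+\eps)$-approximation.

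Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite{BEKS19} implement this scheme deterministically in
\begin{equation}\label{eq:beks}
O\bigl(\log_\alpha\Delta+\alpha\cdot f\log(f/\eps)\bigr)
\end{equation}
rounds, for any $\alpha\ge2$. For constant $f$ and $\eps$ this gives the optimal dependence on the maximum degree $\Delta$. In this paper we ask how far~\eqref{eq:beks} can be improved when the rank grows.

We use the distributed setting of~\cite{BEKS19}. The network has a node for each vertex and for each hyperedge, and a link for each incidence. We write $n=|V|+|E|$. Our lower bounds are in the \local{} model, so they also hold with bounded messages.

\subsection{Related work}
Table~\ref{tbl} compares the lower bounds discussed below.

\paragraph{Primal-dual algorithms.}
The scheme above, or its local-ratio form, underlies the covering algorithms of~\cite{KVY94,AS10,KY11,BCS17,BEKS19}. For graphs and constant $\eps$, Davies-Peck~\cite{Dav26} implemented it in $O(\log n/(\log\log n)^2)$ randomized rounds. A different approach solves the linear program and rounds the solution~\cite{KMW06}.

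\paragraph{Lower bounds for graphs.}
Kuhn, Moscibroda and Wattenhofer~\cite{KMW16} proved that a constant approximation of vertex cover takes $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$ rounds. To our knowledge, this was the best randomized lower bound for the task solved in~\cite{BEKS19}, at any rank. For maximal matching, Khoury and Schild~\cite{KS25} improved it to $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$. G\"o\"os, Hirvonen and Suomela~\cite{GHS17} showed that an \emph{exactly} maximal edge packing takes $\Omega(\Delta)$ rounds for deterministic algorithms whose running time is independent of $n$.

\paragraph{Hypergraph matching and MIS.}
Balliu, Brandt, Kuhn and Olivetti~\cite{BBKO23} proved that maximal matching in hypergraphs takes $\Omega(\min\{\Delta f,\log_{\Delta f}n\})$ deterministic and $\Omega(\min\{\Delta f,\log_{\Delta f}\log n\})$ randomized rounds. Khoury and Schild~\cite{KS26} recently showed that a maximal independent set (MIS) takes $\Omega(\log n/\log\log n)$ randomized rounds. This almost matches the $O(\log n)$ rounds of~\cite{Lub86,ABI86}.

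An MIS of a graph is a maximal matching of its dual hypergraph, whose rank is the maximum degree of the graph. MIS can be solved in $O(\log\Delta)+\mathrm{poly}\log\log n$ rounds~\cite{Gha16,RG20}, so this translation of~\cite{KS26} needs rank $2^{\Omega(\log n/\log\log n)}$. It gives no bound for packings, because the value $1/2$ on every hyperedge fully loads the dual hypergraph.

\begin{table}[t]
\centering\small
\begin{tabular}{|llll|}
\hline
problem & rank & lower bound & source\\
\hline
\multicolumn{4}{|l|}{\emph{Randomized algorithms}}\\
certified cover & $2$ & $\Omega(\sqrt{\log n/\log\log n})$ & \cite{KMW16}\\
maximal matching & $2$ & $\Omega(\sqrt{\log n})$ & \cite{KS25}\\
maximal matching & $f$ & $\Omega(\min\{\Delta f,\log_{\Delta f}\log n\})$ & \cite{BBKO23}\\
maximal matching & $2^{\Omega(\log n/\log\log n)}$ & $\Omega(\log n/\log\log n)$ & \cite{KS26}\\
\textbf{both problems} & $f$ & $\Omega(\min\{f,\log n/\log\log n\})$ & \textbf{This work}\\
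\hline
\multicolumn{4}{|l|}{\emph{Deterministic algorithms with running time independent of $n$}}\\
exactly maximal packing & $2$ & $\Omega(\Delta)$ & \cite{GHS17}\\
\textbf{$\beta$-maximal packing} & $f\ge\Delta^2$ & $\Omega(\min\{f/\Delta,\Delta\log(f/\eps)\})$ & \textbf{This work}\\
\hline
\end{tabular}
\caption{Lower bounds in the \local{} model, with $\beta=\eps/(f+\eps)$ and $\eps\in(0,1]$. The problems are defined in Section~\ref{sec:problem}.}
\label{tbl}
\end{table}

\subsection{Our contributions}
Our main result concerns every algorithm whose cover is \emph{certified}, meaning that some feasible packing makes all of its vertices almost fully loaded. The algorithm need not know that packing. For every $\eps\in(0,1]$, we show that finding a certified cover takes
\[
\Omega\left(\min\left\{f,\ \frac{\log n}{\log\log n}\right\}\right)
\]
rounds, even with unit weights and shared randomness (Corollary~\ref{cor:main}). For $f=\Theta(\log n/\log\log n)$ and constant $\eps$, the bound~\eqref{eq:beks} is $O(\log n)$. Hence no primal-dual algorithm improves on it by more than a $\log\log n$ factor at this rank. Together with~\cite{Dav26}, the result also shows that certified covers are strictly harder in hypergraphs than in graphs, as a function of $n$.

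The vertices of a maximal matching form a certified cover, so the same bound holds for maximal matching in hypergraphs (Corollary~\ref{cor:matching}). This improves on the known randomized bounds once $f$ grows faster than $\sqrt{\log n}$. It reaches $\Omega(\log n/\log\log n)$ at a rank exponentially smaller than the one obtained from~\cite{KS26}. It also gives a short new proof of the round bound of~\cite{KS26}, on a restricted class of graphs.

The instances above have degree exponential in $f$. Our second result shows that a polynomial dependence on $f$ is needed at small degrees too. It applies to deterministic algorithms that, like that of~\cite{BEKS19}, output the packing in time independent of $n$. On weighted hypergraphs with $\Delta\le\sqrt f$ they need $\Omega(\min\{f,\sqrt{f\log(f/\eps)}\})$ rounds (Corollary~\ref{cor:sqrt}). For $2\le\Delta\le\sqrt{f/\ln(f/\eps)}$ we determine their complexity to be $\Theta(\Delta\log(f/\eps))$.

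These are limits of the primal-dual task. Appendix~\ref{app} observes that a cover \emph{without} a certificate can reach ratio $f+\eps$ in time polylogarithmic in $f$, $\Delta$, $1/\eps$ and the weights. We leave open the remaining $\log\log n$ factor, and whether the full product $f\cdot\log(1/\eps)$ is necessary.

\subsection{Tools and techniques}
\paragraph{The factor $f$.}
In the analysis of~\cite{BEKS19}, each of the $f$ vertices of a hyperedge may hold it back in turn. We make this unavoidable. Every hyperedge has one vertex in each of $K$ \emph{slots}. A vertex in slot $m$ has capacity $\theta_m$ per incident hyperedge, and these thresholds grow by a factor $1+\Theta(\beta)$ per slot.

Hyperedges come in \emph{levels}. A hyperedge of level $j$ shares its slot-$j$ vertex only with hyperedges like itself, so their average value is at most $\theta_j$. For $m<j$, its slot-$m$ vertex is shared mostly with hyperedges of level $m-1$, which are too small to fill it. Thus the hyperedge must be covered in slot $j$. Level $1$ is visible at once, but level $j$ can be recognized only after level $j-1$.

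\paragraph{The challenge.}
This argument controls only average loads. A randomized algorithm could fill most vertices of every slot and leave the deficit to a few. We therefore replace each hyperedge by a \emph{cluster}, which has a group of vertices in each slot and contains all transversals of its groups. To cover a cluster, one must take an entire group. The groups are chosen at random, so even a small set of omitted vertices meets almost all groups.

The hypergraph now has exponential degree. However, for $\beta=1/K$, the graph of clusters and vertices has degree only $K^{O(1)}$. It can therefore be tree-like to depth $K$ with $K^{O(K)}$ nodes.

\paragraph{Relation to earlier proofs.}
Our types and the comparison of views follow the pattern of the cluster trees of~\cite{KMW16}. Turning a small fraction of free vertices into an uncovered edge by pseudorandomness is also the last step of~\cite{KS25}. The instance of~\cite{KS26} is likewise not tree-like, and is analyzed by round elimination and entropy bounds. For small degrees we remove identifiers using Ramsey's theorem, as in~\cite{NS95}, and an ordered free group, as in~\cite{GHS17}.

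\section{Problem Formulation}\label{sec:problem}
Let $G=(V,E)$ have rank at most $f$, maximum degree at most $\Delta$, and weights $w:V\to\{1,\dots,W\}$. The \emph{load} of $v$ under $\delta:E\to\mathbb{R}_{\ge0}$ is $\sum_{e\ni v}\delta(e)$. We call $\delta$ a \emph{packing} if no load exceeds the weight of its vertex. A vertex is \emph{$\beta$-tight} if its load is at least $(1-\beta)w(v)$. We study two problems.

\medskip\noindent
\begin{tabular}{@{\quad}lp{0.68\textwidth}}
\textbf{$\beta$-maximal packing:} & Each hyperedge outputs $\delta(e)$. The values must form a packing in which every hyperedge contains a $\beta$-tight vertex.\\[2pt]
\textbf{$\beta$-certified cover:} & Each vertex outputs whether it belongs to $C$. The set $C$ must be a cover, and there must exist a packing in which every vertex of $C$ is $\beta$-tight.
\end{tabular}

\medskip
Both problems get easier as $\beta$ grows. A $\beta$-maximal packing gives a $\beta$-certified cover in one round. By weak duality, a $\beta$-certified cover is an $f/(1-\beta)$-approximation. With unit weights, a maximal matching is a $0$-maximal packing.

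Nodes have distinct identifiers from $\{1,\dots,n\}$ and numbered ports, both chosen by an adversary. They know $n,f,\Delta,W$ and $\beta$. After $T$ rounds, the output of a node is a function of its radius-$T$ view and the random bits available there. A randomized algorithm may use private and shared bits, and must succeed with probability at least $2/3$ on every input. An algorithm is \emph{size-independent} if it is deterministic and its number of rounds is bounded by a function of $f,\Delta,W$ and $\beta$.

\section{The Hard Instance}
\subsection{Types}\label{sec:types}
Fix integers $K\ge4$ and $Q\ge2$. A \emph{type} is a sequence of pairs
\[
\sigma=\bigl((j_1,i_1),\dots,(j_r,i_r)\bigr),\qquad r\ge0,
\]
with $i_a\in\ZZ_Q\setminus\{0\}$ and $1\le j_a\le j_{a-1}-2$, where $j_0=K$. Its \emph{level} is $\ell(\sigma)=j_r$. There are at most $Q^K$ types. The empty sequence $\rho$ is the \emph{root} and has level $K$. The type $\rho^*=((K-2,1))$ is the \emph{twin}.

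Write $\sigma\circ(j,i)$ for $\sigma$ with the pair $(j,i)$ appended, and let $\sigma\circ(j,0)=\sigma$. For a \emph{slot} $m\in\{1,\dots,K\}$ and $i\in\ZZ_Q$, define
\[
\sigma+_m i=
\begin{cases}
\sigma\circ(m-1,i) & \text{if } 2\le m<\ell(\sigma),\\
\sigma'\circ(m-1,i'+i) & \text{if } \sigma=\sigma'\circ(m-1,i') \text{ with } i'\neq0,\\
\sigma & \text{otherwise.}
\end{cases}
\]
For each $m$ this is an action of $\ZZ_Q$ on the types. An orbit is either a single type, or a type of level greater than $m$ together with its $Q-1$ extensions of level $m-1$. The slots $1$, $\ell(\sigma)$ and $K$ always fix $\sigma$.

Let $[\sigma]_t$ be $\sigma$ with all pairs $(j,i)$ having $j>t$ deleted. The deleted pairs form a prefix. Note that $[\rho]_{K-3}=[\rho^*]_{K-3}$, and that $[\sigma]_1$ determines whether $\ell(\sigma)=1$.

\begin{claim}\label{claim:trunc}
For $0\le t\le K-2$, the sequence $[\sigma+_m i]_t$ is determined by $[\sigma]_{t+1}$, $m$ and $i$.
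\end{claim}
\begin{proof}
The operation only appends, changes or removes a last pair with first entry $m-1$. If $m-1>t$, then $[\sigma+_mi]_t=[\sigma]_t$. Otherwise $m\le t+1<K$. The first rule then applies exactly when $m\ge2$ and no pair of $\sigma$ has first entry at most $m$. The second applies exactly when the last pair has first entry $m-1$. Both conditions can be read from $[\sigma]_{t+1}$, and $[\sigma+_mi]_t$ is obtained from $[\sigma]_t$ by the corresponding change.
\end{proof}

\subsection{Parameters}
Let $K\ge8$ and $1/K\le\beta\le1/2$. We use the following parameters.
\begin{itemize}
\item The density is $\eta=\beta/10$, and $D=\lceil 3K/\eta\rceil$.
\item The group sizes are $M_1=D$, $M_m=\lceil(1+5\beta)M_{m-1}\rceil$ for $2\le m<K$, and $M_K=40M_{K-1}$.
\item The types are defined with $Q=\lceil 11M_K/(\beta D)\rceil$.
\item The degree bound is $d=KM_K+DQ$, and the number of clusters per type is $N=400\,DQ\,d^{4K}$.
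\end{itemize}

\subsection{The Cluster Graph}
The cluster graph $B$ is a bipartite multigraph between \emph{clusters} and \emph{vertices}. For each type there are $N$ clusters of that type. For each slot $m$ and each orbit of $+_m$ there is a class of vertices. We denote by $U(m,\sigma)$ the class of the orbit of $\sigma$.

Slot $m$ is \emph{mixed} for $\sigma$ if the orbit of $\sigma$ has $Q$ types, or if $m=1<\ell(\sigma)$. Otherwise it is \emph{pure}. The sizes and degrees are as follows.
\begin{itemize}
\item Every cluster of type $\sigma$ has $M_m$ links to $U(m,\sigma)$, for each slot $m$.
\item If slot $m$ is mixed for $\sigma$, then $|U(m,\sigma)|=NM_m/D$, and each vertex of this class has $D$ links to clusters of type $\sigma$.
\item If slot $m$ is pure for $\sigma$, then $|U(m,\sigma)|=NM_m/(DQ)$, and each vertex of this class has $DQ$ links to clusters of type $\sigma$.
\end{itemize}
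For each pair $(m,\sigma)$ there are thus $NM_m$ link ends on either side. We join them by a perfect matching. All degrees in $B$ are at most $d$.

Write $U_m=U(m,\rho)$ and $U^*=U(K,\rho^*)$. A vertex $v$ is \emph{good} if the links with an endpoint at distance less than $2K-5$ from $v$ form a tree.

\begin{lemma}\label{lem:random}
The matchings can be chosen so that both of the following hold.
\begin{enumerate}
\item[(a)] If $Y_m\subseteq U_m$ and $|Y_m|\ge\eta|U_m|$ for every slot $m$, then some cluster of type $\rho$ has a neighbor in each of $Y_1,\dots,Y_K$.
\item[(b)] In each of $U_K$ and $U^*$, at least a $19/20$ fraction of the vertices are good.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the matchings uniformly and independently.

(a) Fix a slot $m$, a set $X$ of at least $N/K$ root clusters, and $Y\subseteq U_m$ with $|Y|\ge\eta|U_m|$. Match the slot-$m$ link ends of $X$ one at a time. As long as all have avoided $Y$, the next avoids it with probability at most $1-\eta$. So $X$ and $Y$ are nonadjacent with probability at most
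\[
e^{-\eta NM_m/K}\le e^{-3NM_m/D}.
\]
Since $M_m\ge D$, there are at most $2^{N+NM_m/D}\le4^{NM_m/D}$ pairs $(X,Y)$. Hence the probability of a nonadjacent pair in some slot is at most $K(4e^{-3})^N<1/4$. If there is no such pair, then each $Y_m$ is missed by fewer than $N/K$ root clusters, and some root cluster misses none.

(b) Expose the links around a fixed vertex in breadth-first order. At most $h=d^{2K-4}$ links are exposed. In each step the other end is uniform among at least $N-h\ge N/2$ free ends. At most $(h+1)d\le2hd$ of these belong to nodes already seen. The vertex is therefore good except with probability $4h^2d/N\le1/100$. By Markov's inequality, each of the two classes violates~(b) with probability at most $1/5$.

The total failure probability is less than $1$.
\end{proof}

\subsection{The Hypergraph}
Fix $B$ as in Lemma~\ref{lem:random}. The hypergraph $G_{K,\beta}$ has the vertices of $B$, each of weight $1$. Its hyperedges are all sets that consist of one vertex from each slot and whose members have a common adjacent cluster. The rank is $K$. The \emph{type} of a hyperedge is the type of such a cluster. It is well defined, because a slot-$1$ vertex is adjacent to clusters of only one type.

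\begin{claim}\label{claim:size}
$G_{K,\beta}$ has $2^{O(K\log K+\beta K^2)}$ vertices and hyperedges.
\end{claim}
\begin{proof}
For $2\le m<K$ we have $M_m+\frac1{5\beta}\le(1+5\beta)\bigl(M_{m-1}+\frac1{5\beta}\bigr)$. Hence $M_K\le80De^{5\beta K}$. Also $D\le31K^2$ and $DQ\le12KM_K$, so $d\le K^{O(1)}e^{5\beta K}$. There are at most $NQ^K=d^{O(K)}$ clusters. Each accounts for at most $d$ vertices and $d^K$ hyperedges.
\end{proof}

\section{Lower Bound Analysis}
We show that every certified cover treats $U_K$ and $U^*$ differently, although their vertices have the same views.

\subsection{Feasibility and Certified Covers}
For a packing $\delta$, let $Z_\sigma$ be the total value of the hyperedges of type $\sigma$. Such a hyperedge has exactly one vertex in $U(m,\sigma)$. The total load of this class is therefore the sum of $Z_\tau$ over the orbit of $\sigma$.

\begin{claim}\label{claim:cap}
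For every packing and every type $\sigma$, $Z_\sigma\le NM_{\ell(\sigma)}/(DQ)$.
\end{claim}
\begin{proof}
Slot $\ell(\sigma)$ is pure for $\sigma$. Its class has $NM_{\ell(\sigma)}/(DQ)$ vertices of weight $1$ and total load $Z_\sigma$.
\end{proof}

\begin{lemma}\label{lem:forced}
Every $\beta$-certified cover $C$ of $G_{K,\beta}$ contains at least a $19/20$ fraction of $U_K$ and at most a $1/20$ fraction of $U^*$.
\end{lemma}
\begin{proof}
Let $\delta$ be a packing in which all of $C$ is $\beta$-tight.

The class $U^*$ has $NM_K/(DQ)$ vertices. Its total load is $Z_{\rho^*}\le NM_{K-2}/(DQ)\le|U^*|/40$. A $\beta$-tight vertex has load at least $1/2$, which proves the second statement.

Now let $m<K$. Slot $m$ is mixed for $\rho$, so $|U_m|=NM_m/D\ge N$. By Claim~\ref{claim:cap}, the root contributes at most $M_K/(DQ)\le\beta/11$ to the average load of $U_m$. For $m=1$ there is no other contribution. For $m\ge2$, the rest comes from $Q-1$ types of level $m-1$. By Claim~\ref{claim:cap} again, they contribute at most $M_{m-1}/M_m\le1/(1+5\beta)$ in total. Since $(1+4\beta)(1+5\beta)<11$, the average load of $U_m$ is at most
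\[
\frac1{1+5\beta}+\frac\beta{11}\le\frac1{1+4\beta}.
\]
The fraction of $\beta$-tight vertices in $U_m$ is therefore at most
\[
\frac1{(1-\beta)(1+4\beta)}\le\frac{1+2\beta}{1+4\beta}\le1-\frac{2\beta}3\le1-\eta .
\]
Thus $|U_m\setminus C|\ge\eta|U_m|$ for every $m<K$. If this also held for $m=K$, then Lemma~\ref{lem:random}(a) would give a hyperedge disjoint from $C$. Hence $|U_K\setminus C|<\eta|U_K|\le|U_K|/20$.
\end{proof}

\subsection{Communication Rounds Analysis}
\subsubsection{Equal Views}
Take a cluster of type $\sigma$ and one of its slot-$m$ links. Let $\mathcal T_t(\sigma,m)$ be the tree of non-backtracking walks in $B$ of length at most $2t$ that start at this cluster and do not begin with this link. The tree records the slot of each vertex, but not the types.

\begin{claim}\label{claim:tree}
For $0\le t\le K-3$, the tree $\mathcal T_t(\sigma,m)$ is determined up to isomorphism by $m$ and $[\sigma]_t$.
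\end{claim}
\begin{proof}
We use induction on $t$. For $t=0$ the tree is a single node. The top node of $\mathcal T_{t+1}(\sigma,m)$ has $M_{m'}$ children in each slot $m'$, less one when $m'=m$. Consider such a child.

If $m'\ge2$, the child has $D$ links to clusters of type $\sigma+_{m'}i$ for each $i\in\ZZ_Q$. This describes both the mixed and the pure case. One of the links for $i=0$ leads back to the parent. Every other link leads to a copy of $\mathcal T_t(\sigma+_{m'}i,m')$. By Claim~\ref{claim:trunc} and the induction hypothesis, this copy is determined by $[\sigma]_{t+1}$, $m'$ and $i$.

If $m'=1$, the child carries $DQ-1$ copies of $\mathcal T_t(\sigma,1)$ when $\ell(\sigma)=1$, and $D-1$ copies otherwise. This is also determined by $[\sigma]_{t+1}$.
\end{proof}

\begin{lemma}\label{lem:views}
In the network of $G_{K,\beta}$, all good vertices of $U_K\cup U^*$ have isomorphic radius-$K$ views, apart from identifiers and port numbers.
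\end{lemma}
\begin{proof}
Let $v\in U(K,\sigma)$ be good, where $\sigma\in\{\rho,\rho^*\}$. Slot $K$ is pure for $\sigma$. Up to depth $2K-5$, the graph $B$ around $v$ is therefore a tree in which $v$ carries $DQ$ copies of $\mathcal T_{K-3}(\sigma,K)$. Since $[\rho]_{K-3}=[\rho^*]_{K-3}$, Claim~\ref{claim:tree} shows that this tree is the same for all such $v$.

Two vertices share a hyperedge only if they share a cluster. So every vertex within network distance $K\le2K-8$ of $v$ has depth at most $2K-8$ in the tree. Its hyperedges come from clusters of depth at most $2K-7$, and all links of these clusters lie in the tree. The tree thus determines the radius-$K$ view.
\end{proof}

\subsubsection{Putting it Together}
\begin{theorem}\label{thm:main}
Let $K\ge8$ and $1/K\le\beta\le1/2$. The unit-weight hypergraph $G_{K,\beta}$ has rank $K$ and size $2^{O(K\log K+\beta K^2)}$. No randomized $K$-round algorithm finds a $\beta$-certified cover of it with probability at least $2/3$ for all identifiers and port numbers. The same holds for its disjoint union with any other hypergraph.
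\end{theorem}
\begin{proof}
The size is given by Claim~\ref{claim:size}. Choose the identifiers and port numbers uniformly at random. By Lemma~\ref{lem:views}, all good vertices of $U_K\cup U^*$ join the output with the same probability $q$. Let $X$ and $X^*$ be the fractions of $U_K$ and $U^*$ in the output. By Lemma~\ref{lem:random}(b),
\[
\mathbb E[X-X^*]\le\Bigl(q+\frac{1-q}{20}\Bigr)-\frac{19q}{20}=\frac1{20}.
\]
A correct output restricts to a $\beta$-certified cover of $G_{K,\beta}$, so it has $X-X^*\ge9/10$ by Lemma~\ref{lem:forced}. Every output has $X-X^*\ge-1$. The success probability $p$ thus satisfies $\frac9{10}p-(1-p)\le\frac1{20}$, which gives $p<2/3$. Some fixed choice of identifiers and ports has success probability at most $p$.
\end{proof}

In the next two corollaries, the stated minimum is assumed to exceed an absolute constant.

\begin{corollary}\label{cor:main}
Let $0\le\beta\le1/2$ and $n\ge\Delta$. On unit-weight hypergraphs of size $n$, rank at most $f$ and degree at most $\Delta$, finding a $\beta$-certified cover takes
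\[
\Omega\left(\min\left\{f,\ \frac{\log\Delta}{\log\log\Delta},\ \sqrt{\frac{\log\Delta}{\beta}}\right\}\right)
\]
randomized rounds. The last term can be omitted when $\beta\le1/f$. In particular, if the degree is unrestricted and $\beta=\eps/(f+\eps)$ with $\eps\in(0,1]$, then $\Omega(\min\{f,\log n/\log\log n\})$ rounds are needed.
\end{corollary}
\begin{proof}
Let $K$ be a sufficiently small constant multiple of the minimum, rounded down, and let $\beta'=\max\{\beta,1/K\}$. Then $G_{K,\beta'}$ has size at most $\Delta/2$, and hence degree at most $\Delta$. Add isolated vertices to reach size $n$. Every $\beta$-certified cover is $\beta'$-certified, so Theorem~\ref{thm:main} applies. If $\beta\le1/f$, the last term is at least $\sqrt{f\log\Delta}\ge\min\{f,\log\Delta\}$. For the final statement take $\Delta=n$.
\end{proof}

The padded instances have $|E|\le|V|$, so they satisfy the size assumptions of~\cite{BEKS19}.

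\begin{corollary}\label{cor:matching}
Maximal matching in hypergraphs of size $n$ and rank at most $f$ takes $\Omega(\min\{f,\log n/\log\log n\})$ randomized rounds. The same bound holds for MIS in $n$-node line graphs of hypergraphs of rank at most $f$.
\end{corollary}
\begin{proof}
The matched vertices form a $0$-certified cover, so the first statement follows from Corollary~\ref{cor:main}. For the second, pad $G_{K,1/K}$ with isolated singleton hyperedges until it has $n$ hyperedges. An MIS of the line graph is a maximal matching, and the network simulates $T$ rounds of the line graph in $O(T+1)$ rounds. Identifiers of hyperedges then come from a range of size $O(n)$. This is harmless, because the proof of Theorem~\ref{thm:main} works equally well if the hyperedges receive a random permutation of $\{1,\dots,n\}$ and the vertices receive the remaining identifiers at random.
\end{proof}

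\section{Size-Independent Algorithms at Small Degrees}\label{sec:small}
We now apply the same types without clusters. Identifiers are made useless by symmetry instead, at the price of $Q$ vertices per slot in each hyperedge. Throughout this section, $K\ge4$ and $Q\ge2$ are arbitrary.

\subsection{A Weighted Hypertree}
Consider the multigraph in which one hyperedge node is joined to each of $K$ vertices, one per slot, by $Q$ parallel links. Label the links of slot $m$ by $(m,p)$, for $p\in\ZZ_Q$. Let $\TT$ be its universal cover. This tree is the network of an infinite hypergraph of rank $KQ$ and degree $Q$. The labels serve as port numbers.

The label-preserving automorphisms of $\TT$ form a free group $F$. It acts freely and transitively on the hyperedges, and on the vertices of each slot. Every free group has a left-invariant linear order. Ordering the $K+1$ orbits one after another therefore gives an $F$-invariant linear order on the nodes of $\TT$.

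Give one hyperedge the type $\rho$, and extend the assignment by the following rule. If $e$ has type $\sigma$, and $e$ and $e'$ meet a common vertex through links $(m,p)$ and $(m,p')$, then $e'$ has type $\sigma+_m(p'-p)$. This is consistent because $+_m$ is a group action and $\TT$ is a tree. Every type occurs.

To define the weights, let
\[
a_K=0,\qquad a_{m-1}=\left\lceil\frac{Q(a_m+1)}{Q-1}\right\rceil,\qquad A=a_1+1,\qquad\theta_m=A-a_m .
\]
Then $1=\theta_1<\dots<\theta_K=A$ are integers, and
\begin{equation}\label{eq:gap}
A+(Q-1)\theta_{m-1}\le Q\theta_m-Q\qquad(2\le m\le K).
\end{equation}
Moreover $a_{m-1}+2(Q-1)\le\frac Q{Q-1}\bigl(a_m+2(Q-1)\bigr)$, and hence
\begin{equation}\label{eq:A}
A+1\le2Q\,e^{K/(Q-1)}.
\end{equation}
A vertex of slot $m\ge2$ has weight $Q\theta_m$. All hyperedges at a slot-$1$ vertex have the same type. This vertex has weight $Q\theta_1$ if that type has level $1$, and weight $Q(A+1)$ otherwise.

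\begin{claim}\label{claim:ball}
The radius-$2(K-3)$ view of a hyperedge of type $\sigma$, including ports, weights and the order of its nodes, is determined by $[\sigma]_{K-3}$.
\end{claim}
\begin{proof}
The element of $F$ that maps one hyperedge to another preserves ports, slots and order. Only the weights in slot $1$ can differ. A slot-$1$ vertex in the view belongs to a hyperedge reached from the center by at most $K-4$ operations $+_m i$. By Claim~\ref{claim:trunc}, these operations and $[\sigma]_{K-3}$ determine whether that hyperedge has level $1$.
\end{proof}

\subsection{The Lower Bound}
\begin{lemma}\label{lem:det}
Suppose $2\beta(A+1)\le1$. For all sufficiently large $n$, no deterministic algorithm finds a $\beta$-maximal packing in $2(K-3)$ rounds on all hypergraphs of size $n$ with rank at most $KQ$, degree at most $Q$ and weights at most $Q(A+1)$.
\end{lemma}
\begin{proof}
Suppose there is such an algorithm, and round its outputs down to multiples of $1/2$. The result is still a packing, and each load drops by less than $Q/2$. Since $\beta w(v)\le Q/2$, every hyperedge contains a vertex $v$ of rounded load greater than $w(v)-Q$.

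A ball of radius $2K+1$ around a hyperedge of $\TT$ is a finite hypergraph. After adding isolated vertices it is a legal input of size $n$, and its nodes may receive any distinct identifiers from $\{1,\dots,n\}$.

Let $h$ be the number of nodes in a view from Claim~\ref{claim:ball}. For each $h$-element set $S$ of identifiers and each type $\sigma$, assign $S$ in increasing order to the view of type $\sigma$, and record the rounded output. Color $S$ by the list of these outputs over all types. The number of colors depends only on $K$ and $Q$. By Ramsey's theorem, for large $n$ there is a set $I$, as large as a ball of radius $2K+1$, whose $h$-element subsets all have the same color. Let $z(\sigma)$ be the entry of this color for type $\sigma$. By Claim~\ref{claim:ball}, $z(\rho)=z(\rho^*)$.

Take a hyperedge $e$ of type $\sigma$. Run the algorithm on the ball of radius $2K+1$ around $e$, with the identifiers of $I$ assigned in order. Every hyperedge that meets $e$ has the same view as in $\TT$, so its rounded output is the $z$-value of its type. Hence a slot-$m$ vertex of $e$ has rounded load
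\[
L_m(\sigma)=\sum_{i\in\ZZ_Q}z(\sigma+_m i).
\]
Feasibility in slot $\ell(\sigma)$ gives $z(\sigma)\le\theta_{\ell(\sigma)}$ for every type. In particular, $z(\rho)=z(\rho^*)\le\theta_{K-2}<A$.

Now take $\sigma=\rho$.
\begin{itemize}
\item In slot $1$, the weight is $Q(A+1)$ and $L_1(\rho)\le QA$.
\item In slot $m$ with $2\le m<K$, we have $L_m(\rho)\le A+(Q-1)\theta_{m-1}\le Q\theta_m-Q$ by~\eqref{eq:gap}.
\item In slot $K$, we have $L_K(\rho)\le Q\theta_{K-2}\le Q\theta_K-Q$.
\end{itemize}
So no vertex $v$ of $e$ has rounded load greater than $w(v)-Q$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:det}
Let $f$ be sufficiently large, $\eps\in(0,1]$, $\beta=\eps/(f+\eps)$ and $2\le\Delta\le\sqrt f$. Every size-independent algorithm for $\beta$-maximal packing with weights at most $f^2/\eps$ needs
\[
\Omega\bigl(\min\{f/\Delta,\ \Delta\log(f/\eps)\}\bigr)
\]
rounds. For $\Delta\le\sqrt{f/\ln(f/\eps)}$, the complexity is $\Theta(\Delta\log(f/\eps))$.
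\end{theorem}
\begin{proof}
Let $\lambda=\ln(f/\eps)$, $Q=\Delta$ and $K=\lfloor\min\{f/\Delta,(\Delta-1)\lambda/4\}\rfloor$. For large $f$ we have $K\ge4$, and~\eqref{eq:A} gives
\[
2\beta(A+1)\le\frac{4\eps}{f}\cdot\sqrt f\cdot(f/\eps)^{1/4}\le1 .
\]
The rank is $KQ\le f$, and the weights are at most $Q/(2\beta)\le f^2/\eps$. Lemma~\ref{lem:det} gives the lower bound.

For the upper bound we use a simplified form of the step of~\cite{KVY94}. Let $r(v)$ be the weight of $v$ minus its load. In each iteration, every hyperedge $e$ increases its value by $\min_{v\in e}r(v)/\Delta$. This preserves feasibility and multiplies $\min_{v\in e}r(v)$ by at most $1-1/\Delta$. After $\lceil\Delta\ln(1/\beta)\rceil$ iterations this minimum is at most $\beta\min_{v\in e}w(v)$, so a vertex attaining it is $\beta$-tight.
\end{proof}

Taking $\Delta=\max\{2,\lfloor\sqrt{f/\ln(f/\eps)}\rfloor\}$ gives the following.

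\begin{corollary}\label{cor:sqrt}
For sufficiently large $f$, $\eps\in(0,1]$ and $\beta=\eps/(f+\eps)$, every size-independent algorithm for $\beta$-maximal packing needs $\Omega(\min\{f,\sqrt{f\log(f/\eps)}\})$ rounds, even with degree at most $\sqrt f$ and weights at most $f^2/\eps$.
\end{corollary}

\appendix
\section{Covers Without a Certificate}\label{app}
Theorem~\ref{thm:det} has no analogue for arbitrary $(f+\eps)$-approximations. When $\Delta\le f$, it suffices for each hyperedge to select its lightest vertex. The following observation shows that a polynomial dependence on $f$ is avoidable at every degree, if a dependence on $\log W$ is allowed.

Let $\tau$ be the maximum value of a packing, which equals the minimum weight of a fractional cover. We use the following consequence of~\cite{KMW06}. If $f\ge2$ and the ratio between any two weights is at most $W$, then a packing of value at least $\tau/2$ and a fractional cover of weight at most $2\tau$ can be computed deterministically in $O(\log^2(f\Delta W))$ rounds.

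\begin{proposition}
For $f\ge2$ and $\eps\in(0,1]$, an $(f+\eps)$-approximate cover can be computed deterministically in $O(\log(f/\eps)\log^2(f\Delta W/\eps))$ rounds of the \local{} model.
\end{proposition}
\begin{proof}
Let $\gamma=\eps/(4f)$, and maintain residual weights $r$, initially equal to $w$. Repeat the following $\lceil\log_2(1/\gamma)\rceil$ times. Compute a packing of at least half the optimal value in the residual instance, and subtract its loads from $r$. Then add every vertex with $r(v)\le\gamma w(v)$ to $C$, and delete it together with its hyperedges. The ratio between remaining weights never exceeds $W/\gamma$.

Any packing of the new residual instance can be added to the packing just computed. So each repetition at least halves the residual optimum, which ends at most $\gamma\tau$. Compute a $2$-approximate fractional cover of the final instance, and let $C'$ be its vertices of value at least $1/f$. Then $C\cup C'$ is a cover, and $r(C')\le2f\gamma\tau$.

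The computed packings sum to a packing of $G$, so the total load is at most $f\tau$. For $v\in C$, the residual $r(v)$ is at most $\gamma/(1-\gamma)$ times the load of $v$. Therefore
\[
w(C\cup C')\le f\tau+\frac{\gamma}{1-\gamma}f\tau+2f\gamma\tau\le(f+\eps)\tau .\qedhere
\]
\end{proof}

\end{document}
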